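# Saturation of Sparse Kernel Discriminant Analysis at 5.02 log n Variables with Independent Normal Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse kernel discriminant analysis (SKDA) selects variables by maximizing a measurement error selection likelihood over inverse bandwidths that sum to a budget $\tau$. We study how many variables it can keep. Suppose that the $p$ predictors are independent standard normal, that $p$ lies between $6\log n$ and a power of $n$, and that the conditional class probabilities are bounded away from zero but otherwise arbitrary. With probability tending to one, simultaneously for all $\tau\ge3.52\log n$, every global maximizer has $\min(\tau/\lambda_*,\kappa\log n)+o(\log n)$ nonzero coordinates, where $\lambda_*=1.400\ldots$ and $\kappa=5.020\ldots$. Hence no budget assigns an error variance of at most one to more than $\{\kappa+o(1)\}\log n$ predictors. The limit can be approached without selection errors: SKDA exactly recovers the variables of a noisy sign-of-sum rule in $\alpha\log n$ predictors when $\kappa/2<\alpha<\kappa$. For the same rule in $n^{2/3}$ of $n^3$ predictors, SKDA is asymptotically no better than guessing at every budget, although marginal screening finds the Bayes rule.

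**Key words and phrases:** Bandwidth selection; High-dimensional classification; Interpolation; Measurement error; Random energy model; Support recovery; U-statistic.

## 1 Introduction

Stefanski, Wu, and White (2014) derived a variable selection principle from the fiction that predictors are measured with error. In linear regression a version of their principle gives the LASSO, and in kernel classification it gives SKDA. The LASSO is known to saturate: for designs in general position it selects at most $n$ variables, however it is tuned (see Zou and Hastie, 2005). We find the corresponding limit for SKDA. With independent normal predictors, polynomially many at most, and noisy labels, its solution path levels off at about $5.02\log n$ variables, provided that many are available.

The limit does not depend on how the response is related to the predictors. It applies even to linear rules that elementary methods learn with nearly $n/\log n$ relevant variables. It therefore bounds how far the fixed-dimensional consistency theorem stated for SKDA can be extended.

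There is also a positive finding. Just below the limit, SKDA can select exactly the right variables while nearly interpolating the training labels. This happens far outside the range $\tau^p/n\to0$ considered in the original paper.

Section 2 defines the criterion and explains where the constant comes from. Section 3 discusses earlier work and states the results. Section 4 is a summary, and Section 5 contains the proofs.

## 2 Selection Likelihoods and Close Pairs

### 2.1 The SKDA Criterion

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\{0,1\}$. For $\lambda\in[0,\infty)^p$ put
$$
D_\lambda(x,x')=\frac12\sum_{j=1}^p\lambda_j^2(x_j-x_j')^2,\qquad
\hat P(x;\lambda)=\frac{\sum_iY_ie^{-D_\lambda(x,X_i)}}{\sum_ie^{-D_\lambda(x,X_i)}} .
$$
Here $1/\lambda_j$ is the standard deviation of the fictitious error in predictor $j$. This is the estimator (11)–(12) of Stefanski et al. (2014), in the parameterization they use for classification.

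Write $D_\lambda(i,l)=D_\lambda(X_i,X_l)$, and call the pair $\{i,l\}$ *discordant* if $Y_i\ne Y_l$. The negative selection log-likelihood is
$$
\ell(\lambda)=\sum_{i=1}^n\log\Big(1+\frac{B_i}{1+A_i}\Big),\tag{1}
$$
where
$$
A_i=\sum_{l\ne i:\,Y_l=Y_i}e^{-D_\lambda(i,l)},\qquad B_i=\sum_{l:\,Y_l\ne Y_i}e^{-D_\lambda(i,l)}.
$$
Let $\hat\lambda(\tau)$ be any global minimizer of (1) subject to $\|\lambda\|_1=\tau$, and let $\hat S(\tau)=\{j:\hat\lambda_j(\tau)>0\}$.

Throughout we assume, for fixed $\varepsilon\in(0,1/2)$ and $K<\infty$, that
$$
X\sim N(0,I_p),\qquad \varepsilon\le \Pr(Y=1\mid X)\le1-\varepsilon,\qquad 6\log n\le p\le n^K.\tag{A}
$$

**Notes.** **i)** The conditional law of $Y$ may change with $n$, and no smoothness or sparsity is assumed. **ii)** The predictors are standardized in the population and are not rescaled again. **iii)** We write $L=\log n$, $\Lambda=\log L$ and $w=L^{2/3}$. **iv)** "With high probability" means with probability tending to one.

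### 2.2 Close-Pair Heuristics

Let $W(\lambda)=\frac12\sum_iB_i$ be the total kernel weight of the discordant pairs. Since $\log(1+t)\le t$, and $e^t-1\le2t$ on $[0,1]$,
$$
\ell\le2W\ \text{ always},\qquad W\le\ell\,\max_i(1+A_i)\ \text{ when }\ell\le1.\tag{2}
$$
So for large budgets SKDA roughly minimizes $W$. The expected weight of a pair is $e^{-G(\lambda)}$, where
$$
G(\lambda)=\sum_jg(\lambda_j),\qquad g(t)=\tfrac12\log(1+2t^2).
$$
The most economical value for a coordinate is the maximizer $\lambda_*$ of $g(t)/t$.

With $z=2t^2$, the derivative of $g(t)/t$ has the sign of $2z/(1+z)-\log(1+z)$. This function vanishes at zero, has derivative $(1-z)/(1+z)^2$, and tends to $-\infty$. The maximum is therefore unique and nondegenerate. The resulting constants are
$$
\lambda_*=1.4002\ldots,\qquad \gamma=\frac{g(\lambda_*)}{\lambda_*}=0.5690\ldots,\qquad \kappa=\frac4{g(\lambda_*)}=5.0200\ldots .
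$$

This suggests that SKDA selects $k=\tau/\lambda_*$ variables. However, the expected weight comes from unusually close pairs, which have probability about $e^{-kg(\lambda_*)/2}$. A sample has fewer than $n^2$ pairs, so such pairs disappear when $k$ passes $\kappa L$. Beyond that point, further budget should go to the variables already selected. The next section turns this heuristic into theorems.

## 3 Limits on Variable Selection

Removal of irrelevant variables by data-driven bandwidths was studied by Hall, Li, and Racine (2007), and an oracle property of cross-validated bandwidth matrices by Conn and Li (2017). Stefanski et al. (2014) state selection consistency of SKDA for fixed $p$ on a compact domain. White, Stefanski, and Wu (2017) develop the regression analogue. We know of no earlier description of the SKDA path in growing dimension.

Comminges and Dalalyan (2012) showed that order $\log n$ relevant variables is a critical size for nonparametric selection over smoothness classes. Their obstruction concerns every method on a worst-case function. Ours concerns one method on every function allowed by (A).

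The disappearance of the pairs that dominate an expectation is the freezing mechanism of Derrida's (1981) random energy model. Biroli and Mézard (2024) identified it in high-dimensional kernel density estimation with a given bandwidth. Here we need control that is uniform over data-selected bandwidth vectors, together with a count of exact zeros. For the count we adapt the second-order argument of Chen, Xu, and Ye (2010) and random thinning in the manner of Maurey (Pisier, 1981). Selection through kernel comparisons of between-class and within-class pairs also appears in Liu and Ruan (2020).

### 3.1 Saturation of SKDA

For $a\in[0,\infty)^p$ define
$$
M(a)=\sum_j\frac{a_j^2}{1+2a_j^2},\qquad H(a)=G(a)-M(a),\qquad \mu(a)=E\,W(a).
$$
The first lemma supplies close discordant pairs. The second controls the denominators in (1).

**Lemma 1:** *Under (A), with high probability the following hold for every $a$ with $\|a\|_1\le25L$ and $H(a)\le2L-6w$.*

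*(i) At least $n^2e^{-H(a)-2w}$ discordant pairs have $D_a\le M(a)+2w$.*

*(ii) For every set $V$ of at most $L^{21}$ observations, the discordant pairs that avoid $V$ have total weight at least $\{1-O(L^{-3})\}\mu(a)$.*

**Lemma 2:** *Under (A), with high probability the following holds for every $a$ with $\|a\|_1\le L^2$ and $\ell(a)\le L^{-30}$. Only $O(L^{20})$ pairs have $D_a\le30\Lambda$, and the sum of $D_ae^{-D_a}$ over all other pairs is at most $L^{-3}$.*

**Theorem 1:** *Assume (A) and fix $\delta>0$. With high probability, for all $\tau\ge(2/\gamma+\delta)L$ and all global minimizers,*
$$
\Big||\hat S(\tau)|-\min\Big(\frac{\tau}{\lambda_*},\,\kappa L\Big)\Big|\le L^{6/7},\qquad
\Big\|\frac{\hat\lambda(\tau)}\tau-\frac{\mathbf 1_{\hat S(\tau)}}{|\hat S(\tau)|}\Big\|_1\le L^{-1/7}.
$$

Here $2/\gamma=3.514\ldots$. There is no upper restriction on $\tau$, and $\tau$ may depend on the data.

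**Corollary 1:** *Under (A),*
$$
\frac1{\log n}\,\sup_{\tau>0}\#\{j:\hat\lambda_j(\tau)\ge1\}\longrightarrow\kappa\quad\text{in probability.}
$$

**Note.** The condition $\hat\lambda_j\ge1$ says that the error assigned to a predictor has no more variance than the predictor. Consistency in the sense of Stefanski et al. (2014) requires more, namely $\hat\lambda_j\to\infty$ for the relevant predictors. With at least $(\kappa+\delta)\log n$ relevant predictors, no tuning rule meets even the weaker condition for all of them.

### 3.2 Exact Recovery up to the Limit

Consider the linear rule with label noise
$$
\Pr(Y=1\mid X=x)=\varepsilon+(1-2\varepsilon)\,\mathbf 1\{x_1+\dots+x_s>0\}.\tag{3}
$$

**Theorem 2:** *Assume (A) and (3), with $s/L\to\alpha\in(\kappa/2,\kappa)$, and take $\tau=\lambda_*s$. Then $\hat S(\tau)=\{1,\dots,s\}$ with high probability, and $\max_{j\le s}|\hat\lambda_j-\lambda_*|\to0$ in probability.*

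Since $\lambda_*>1$, the constant in Corollary 1 remains sharp even if false selections are forbidden.

### 3.3 Consequences for Classification

The test log-loss and test error below are computed on a new observation, conditionally on the training data. The SKDA rule predicts class 1 when $\hat P>1/2$.

**Theorem 3:** *Assume (A) and (3).*

*(i) If $s/L^2\to\infty$, the infimum over all $\tau>0$ of the test log-loss of SKDA is at least $\log2-o_P(1)$.*

*(ii) If $s/L\to\infty$, the test error tends to $1/2$ in probability, uniformly over $\tau\ge4L$.*

*(iii) If $p\ge n^3$ and $s/(\sqrt n\,L^2)\to\infty$, the test error tends to $1/2$ in probability, uniformly over all $\tau>0$.*

**Note.** Model (3) is easy when $s=o(n/L)$. The mean of $(2Y_i-1)X_{ij}$ is $(1-2\varepsilon)\sqrt{2/(\pi s)}$ for $j\le s$ and zero otherwise. The sample means are uniformly accurate to $O_P(\sqrt{L/n})$. Thresholding them, in the manner of Fan and Fan (2008), identifies the relevant predictors. The sign of their sum is the Bayes rule, whose error is $\varepsilon$.

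## 4 Summary

Under (A), a large budget makes SKDA spread precision almost evenly over a set whose size, to first order, does not depend on the signal. That size stops growing at $\kappa\log n$. In model (3), exact recovery is possible just below this limit, and with many more relevant variables no tuning makes SKDA useful.

The results are asymptotic and concern global optimizers of the in-sample criterion. Theorem 1 does not count small nonzero coordinates when $\tau\le(2/\gamma)\log n$, which is why Corollary 1 uses a cutoff. Correlated predictors, leave-one-out criteria, and a budget on $\sum_j\lambda_j^2$ are not covered.

## 5 Supplementary Materials: Theoretical Complements

Positive constants $c,C$ may depend on $\varepsilon,K,\delta,\alpha$ and may change between occurrences. We take $n$ large and assume that both classes occur, as they do with high probability.

### A-5.1 Preliminaries

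We use two standard inequalities.

- For independent standard normal $Z_j$ and a vector $v\ge0$, the probability that $|\sum_jv_j(Z_j^2-1)|$ exceeds $2\|v\|_2\sqrt t+2\|v\|_\infty t$ is at most $2e^{-t}$ (Laurent and Massart, 2000).
- A function of independent variables with bounded differences $d_i$ falls $t$ below its mean with probability at most $\exp(-2t^2/\sum_id_i^2)$ (McDiarmid, 1989).

The first inequality and a union bound show that, with high probability, for all sets $I$ of observations and $T$ of predictors,
$$
\sum_{i\in I}\sum_{j\in T}X_{ij}^2\le C\,(|I||T|+|I|L+|T|L).\tag{4}
$$
We intersect all later events with this one. In particular, every $X_{ij}^2$ and every $d^j_{il}=(X_{ij}-X_{lj})^2/2$ is at most $R=CL$.

For $\|a\|_1\le L^2$, let $\bar a$ be $a$ rounded down to multiples of $L^{-6}$. These *grid vectors* number at most $(p+1)^{L^8}\le e^{CL^9}$. Also $\sum_j(a_j^2-\bar a_j^2)\le2L^{-4}$. Rounding therefore changes $G$, $M$, $H$ and every $D_a(i,l)$ by $O(L^{-3})$.

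### A-5.2 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** First fix $a$ with $\|a\|_1\le25L$ and $H=H(a)\le2L-5w$. Let $Q_a$ have density $e^{G(a)-D_a(X,X')}$ with respect to the law of two independent observations. Put $q(a)=Q_a(Y\ne Y')$. Then $q(a)\ge\varepsilon$ and
$$
\mu(a)=\binom n2e^{-G(a)}q(a).\tag{5}
$$

Under $Q_a$, the coordinates of $(X+X')/\sqrt2$ and $(X-X')/\sqrt2$ are independent centered normals. Their variances are $1$ and $u_j=1/(1+2a_j^2)$, respectively. Thus $D_a$ has mean $M(a)$, and $H$ is the relative entropy of $Q_a$.

Let $r$ be the density of the $Q_a$-marginal of $X$ with respect to $N(0,I_p)$. Then $H$ equals $2E_{Q_a}\log r(X)$ plus the mutual information of $X$ and $X'$. Hence $E_{Q_a}\log r(X)\le H/2$.

After centering, $D_a$ and $-\log r(X)$ have the form $\sum_jv_j(Z_j^2-1)$, with $v_j=(1-u_j)/2$ and $(1-u_j)/4$. In both cases $v_j\le1/2$ and $\sum_jv_j^2\le\|a\|_1$. So the event
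$$
\mathcal E=\{|D_a-M(a)|\le w,\ \ r(X)\le e^{H/2+w},\ \ r(X')\le e^{H/2+w}\}
$$
has $Q_a$-probability at least $1-Ce^{-cL^{1/3}}$.

Define the symmetric kernel $h=e^{G(a)-D_a}\mathbf 1_{\mathcal E}\mathbf 1\{Y\ne Y'\}$. Under the original law,
$$
q(a)-Ce^{-cL^{1/3}}\le Eh\le1,\qquad h\le e^{H+w},\qquad E(h\mid X,Y)\le e^{H/2+w}.
$$
Let $U_m$ be the U-statistic with kernel $h$ on $m=\lfloor ne^{-w}\rfloor$ observations. The variance formula for U-statistics gives
$$
EU_m^2\le1+\frac{4e^{H/2+w}}m+\frac{4e^{H+w}}{m^2}\le2.
$$

We now use Hoeffding's (1963) blocking argument. The U-statistic $U$ on any fixed $n'\ge n/2$ observations is an average, over permutations, of means of $k=\lfloor n'/m\rfloor$ independent copies of $U_m$. Jensen's inequality and the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give $Ee^{-tU}\le\exp(-tEh+t^2/k)$ for $t>0$. Consequently
$$
\Pr(U<Eh-L^{-3})\le\exp(-ce^wL^{-6}).\tag{6}
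$$

This bound can be summed over all eligible grid vectors and over the at most $e^{CL^{22}}$ choices of the omitted set $V$. With $V$ empty, the sum of $h$ over pairs is at least $cn^2$, and each term is at most $e^{H+w}$. Applying this at $\bar a$ proves (i). Part (ii) follows from (5), (6), the rounding bound, and $\mu(\bar a)\ge\mu(a)$. ∎

**Proof of Lemma 2.** Condition on the predictors and put $t=L^{10}$. Consider a fixed graph on the observations with $m\ge4t^2$ edges. At most $2t$ vertices have degree above $m/t$, and they span at most $m/2$ edges. Condition also on their labels.

Each remaining edge is discordant with probability at least $\varepsilon$. The squared degrees of the other vertices sum to at most $2m^2/t$. By bounded differences, at least $\varepsilon m/4$ edges are discordant, except with probability $e^{-\varepsilon^2t/16}$.

Each grid vector generates at most $n^2$ graphs of the form $\{D_{\bar a}\le x\}$. With high probability, each such graph therefore has at most $4L^{20}$ edges plus $4/\varepsilon$ times its number of discordant edges. Let $N(x)$ count all pairs with $D_a\le x$. Using this bound directly, and then integrating it against $e^{-x}dx$, gives
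$$
N(x)\le4L^{20}+Ce^xW(a),\qquad \sum_{i<l}e^{-D_a(i,l)}\le4L^{20}+CW(a).
$$
The second inequality and (2) give $W(a)\le L^{-30}\{1+4L^{20}+CW(a)\}$, so $W(a)\le CL^{-10}$. The first then gives $N(30\Lambda)\le CL^{20}$.

The sum over the remaining pairs is at most $\int_{30\Lambda}^\infty xe^{-x}N(x)\,dx$. Use the displayed bound on $N$ up to $x=3L$, and $N\le n^2$ afterwards. The integral is $O(L^{-8})$. ∎

### A-5.3 Stationarity Conditions

Regard $\ell$ as a function $f$ of $\theta=(\lambda_1^2,\dots,\lambda_p^2)$, and denote its partial derivatives by subscripts. Put
$$
z_i=\log\frac{B_i}{1+A_i},\qquad b_i=\frac{e^{z_i}}{1+e^{z_i}},\qquad b=\sum_ib_i.
$$
Let $\langle\cdot\rangle_i^+$ average over the class of $i$, including $i$ itself, with weights proportional to $e^{-D_\lambda(i,l)}$. Let $\langle\cdot\rangle_i^-$ do the same over the other class.

Then $\partial z_i/\partial\theta_j=\langle d^j\rangle_i^+-\langle d^j\rangle_i^-$. Each second derivative of $z_i$ is a difference of two covariances of variables in $[0,R]$. Hence
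$$
-f_j=\sum_ib_i\big(\langle d^j\rangle_i^--\langle d^j\rangle_i^+\big),\qquad |f_j|\le Rb,\qquad |f_{jk}|\le2R^2b.\tag{7}
$$

At a minimizer there is a multiplier $\nu$ with $-2\hat\lambda_jf_j=\nu$ for all $j\in\hat S$. Therefore
$$
\nu\tau=2\sum_ib_i\big(\langle D_{\hat\lambda}\rangle_i^--\langle D_{\hat\lambda}\rangle_i^+\big),\qquad \nu\le2Rb\hat\lambda_j\quad(j\in\hat S).\tag{8}
$$

Suppose $j\ne k$ and $0<\hat\lambda_j\le\hat\lambda_k$. The second derivative of $\ell$ along a transfer of budget between these coordinates is nonnegative. By (7), it is at most $-\nu/\hat\lambda_j-\nu/\hat\lambda_k+32R^2b\hat\lambda_k^2$. Thus
$$
\nu\le16R^2b\hat\lambda_k^3.\tag{9}
$$
This holds for every $k\in\hat S$, except possibly one smallest coordinate.

### A-5.4 Proofs of Theorem 1 and Corollary 1

Put
$$
\sigma=\min(\tau,4L/\gamma),\qquad \omega=\tau/\sigma\ge1,\qquad \beta=\gamma\sigma/2,\qquad a=\hat\lambda/\omega.
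$$
Then $\|a\|_1=\sigma$, $\ \sigma/\lambda_*=\min(\tau/\lambda_*,\kappa L)$, and $(1+c)L\le\beta\le2L$. Either $\omega=1$ or $\beta=2L$, so
$$
\omega^2(2L-2\beta)=2L-\beta-\omega^2\beta.
$$
The events used below do not depend on $\tau$.

**Step 1: an upper bound on the optimum.** By Markov's inequality, with high probability
$$
W(\lambda_*\mathbf 1_{\{1,\dots,k\}})\le L^2n^2e^{-kg(\lambda_*)}\quad\text{for all }k\le6L.
$$
Take $k=\lfloor\sigma/\lambda_*\rfloor$ and the feasible vector $(\tau/k)\mathbf 1_{\{1,\dots,k\}}$. The function $W$ decreases in each coordinate, and $W(\omega v)\le W(v)^{\omega^2}$. By (2),
$$
\log\ell(\hat\lambda)\le\omega^2(2L-2\beta+C\Lambda)\le-cL\omega^2 .
$$

We claim that, at $\hat\lambda$ and for every $i$,
$$
\log(1+A_i)\le C\Lambda\omega,\qquad \langle D_{\hat\lambda}\rangle_i^+\le C\Lambda\omega.\tag{10}
$$
For $\tau\le L^2$ this follows from Lemma 2. For $\tau>L^2$ we have $\omega\ge L/8$, and the trivial bounds $1+A_i\le n$ and $\langle D_{\hat\lambda}\rangle_i^+\le3L+1$ suffice. Now (2) gives
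$$
\log W(\hat\lambda)\le2L-\beta-\omega^2\beta+C\Lambda\omega^2\le-cL\omega^2.\tag{11}
$$
In particular,
$$
D_a(i,l)\ge cL\quad\text{for every discordant pair.}\tag{12}
$$

**Step 2: the shape of the minimizer.** The function $u\mapsto H(ua)$ is continuous and increases from zero. Let $u$ be the largest number in $(0,3]$ with $H(ua)\le\beta-6w$. Since $\|ua\|_1\le25L$, Lemma 1(i) applies to $ua$. It gives
$$
\log W(\hat\lambda)\ge2L-\beta-\frac{\omega^2}{u^2}\{M(ua)+2w\}.
$$
Comparison with (11) yields $M(ua)\ge u^2\beta-Cw$. Because $M(ua)\le G(ua)\le2u\beta$, the value $u=3$ is impossible. Hence $H(ua)=\beta-6w$, and
$$
G(ua)=H(ua)+M(ua)\ge(1+u^2)\beta-Cw.
$$
Using $\gamma\|ua\|_1=2u\beta$, we can rewrite this as
$$
(u-1)^2\beta+\sum_j\{\gamma ua_j-g(ua_j)\}\le Cw.\tag{13}
$$

All terms on the left are nonnegative. Moreover, $\gamma t-g(t)$ is at least $c(t-\lambda_*)^2$ on $[\lambda_*/2,2\lambda_*]$, and at least $ct$ elsewhere. Let $J$ be the set of $j$ with $ua_j$ in this interval, so that $|J|\le CL$. By (13), $|u-1|\le CL^{-1/6}$. By (13) and Cauchy–Schwarz,
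$$
\sum_{j\notin J}a_j\le CL^{2/3},\qquad \|a-\lambda_*\mathbf 1_J\|_1\le CL^{5/6},\qquad \big||J|-\sigma/\lambda_*\big|\le CL^{5/6}.\tag{14}
$$

It remains to count the nonzero coordinates outside $J$. At most $CL^{5/6}$ of them exceed $L^{-1/6}$.

**Step 3: lower bounds on nonzero coordinates.** Equations (8), (10) and (12) give $\nu\ge cb\omega$. Then (8) and (9) give
$$
a_j\ge c/L\ \ \text{for all }j\in\hat S,\qquad a_j\ge c(L\omega)^{-2/3}\ \ \text{for all but at most one }j\in\hat S.\tag{15}
$$

**Step 4: there are few small coordinates.** Let $\eta\le L^{-1/6}$, $T=\{j:\eta/2<a_j\le\eta\}$ and $N=|T|$. We show that
$$
N\le C\eta L\Lambda+\frac{C\Lambda}{\eta\omega}.\tag{16}
$$
Fix a small constant $\zeta>0$, and then a large constant $C_1$. We may assume $N\ge C_1\eta L\Lambda$.

Write $|v|^2=\sum_{j\in T}a_j^2v_j^2$. Let $I$ be the set of observations with $\sum_{j\in T}X_{ij}^2>\zeta N/\eta$. Observations outside $I$ have $|X_i|^2\le\zeta N\eta$. By (4),
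$$
|I|\,\zeta N/\eta\le C(|I|N+|I|L+NL).
$$
Both $N$ and $L$ are $o(N/\eta)$. Hence $|I|\le C\eta L/\zeta\le L$.

Form $a'$ by multiplying each $a_j$, $j\in T$, independently by $0$ or $\sqrt3$ with equal probabilities. Leave the other coordinates unchanged, and write $|\cdot|'$ for the corresponding seminorm. For $0\le x\le0.1$ we have $(e^{1.25x}+e^{-1.75x})/2\le1$. Chernoff's bound therefore gives
$$
\Pr\big(|v|'^2<1.25|v|^2-t\big)\le\exp\Big\{-\frac{t}{10\max_{j\in T}a_j^2v_j^2}\Big\}.
$$

Apply this with $t=\zeta N\eta$ to the vectors $X_i$ and $X_i-X_l$, for $i,l\in I$. The maximum in the exponent is at most $C\eta^2L$, so each failure probability is at most $L^{-3}$ when $C_1$ is large. By Markov's inequality, $\sum_Ta_j'\le0.9\sum_Ta_j$ with probability at least $0.03$. Fix an outcome for which all these conditions hold. It saves at least $N\eta/20$ of the budget $\sigma$.

For any two observations, $|X_i-X_l|'^2\ge|X_i-X_l|^2-38\zeta N\eta$. There are three cases.

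- If both belong to $I$, this follows from the choice of $a'$.
- If neither does, then $|X_i-X_l|^2\le4\zeta N\eta$.
- If only $i$ does, use $|X_l|'^2\le3|X_l|^2\le3\zeta N\eta$ together with
$$
|X_i-X_l|'^2\ge0.9|X_i|'^2-9|X_l|'^2,\qquad |X_i-X_l|^2\le1.125|X_i|^2+9|X_l|^2 .
$$

Rescale $a'$ to a vector $a''$ with $\|a''\|_1=\sigma$. Since $N\eta\le2\sigma$, (12) shows that for small $\zeta$ every discordant pair satisfies
$$
D_{a''}\ge(D_a-19\zeta N\eta)\Big(1+\frac{N\eta}{10\sigma}\Big)\ge D_a+cN\eta .
$$
The vector $\omega a''$ is feasible. Optimality, (2) and (10) now give
$$
e^{-C\Lambda\omega}W(\hat\lambda)\le\ell(\hat\lambda)\le\ell(\omega a'')\le2e^{-cN\eta\omega^2}W(\hat\lambda).
$$
Thus $N\le C\Lambda/(\eta\omega)$, which proves (16).

Sum (16) over $\eta=2^{-k}L^{-1/6}$, $k\ge0$, stopping at the second bound in (15). The number of nonzero coordinates not exceeding $L^{-1/6}$ is at most $1+CL^{5/6}\Lambda+CL^{2/3}\Lambda$. Hence $|\hat S\setminus J|\le CL^{5/6}\Lambda$. Together with (14), this proves Theorem 1. ∎

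**Proof of Corollary 1.** For $\tau\le4L$, at most $4L$ coordinates can be at least one. For $\tau\ge4L$, Theorem 1 gives the upper bound. At $\tau=4L/\gamma$ we have $\hat\lambda=a$. Since $\lambda_*>1$, (14) gives the matching lower bound. ∎

### A-5.5 Proof of Theorem 2

Here $\tau/L\to\lambda_*\alpha\in(2/\gamma,4/\gamma)$, so the preceding proof applies with $\omega=1$. Put $a^\circ=\lambda_*\mathbf 1_{\{1,\dots,s\}}$.

The identity $\lambda_*g'(\lambda_*)=g(\lambda_*)$ gives $H(a^\circ)=sg(\lambda_*)/2=(2\alpha/\kappa+o(1))L$. The function $H$ is symmetric and Lipschitz in the $\ell_1$ norm. By (14), $H(\hat\lambda)$ has the same expansion. Both vectors therefore satisfy the hypotheses of Lemma 1.

By Lemma 2, $A_i\le L^{-3}$ at $\hat\lambda$ outside a set of $O(L^{20})$ observations. By (11), every $B_i\le n^{-c}$. Lemma 1(ii) then gives
$$
\ell(\hat\lambda)\ge2(1-CL^{-3})\mu(\hat\lambda).
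$$

For the fixed vector $a^\circ$, (6) shows that the negative part of $W(a^\circ)/\mu(a^\circ)-1$ has expectation $O(L^{-3})$. This variable has mean zero, so its positive part has the same expectation. By Markov's inequality and (2), with high probability
$$
\ell(a^\circ)\le2(1+L^{-5/2})\mu(a^\circ).
$$
Since $\ell(\hat\lambda)\le\ell(a^\circ)$ and $G(\hat\lambda)\le\gamma\tau=G(a^\circ)$, (5) yields
$$
q(\hat\lambda)\le q(a^\circ)+CL^{-5/2}.\tag{17}
$$

Put $\psi(t)=2t^2/(1+2t^2)$ and $m(a)=s^{-1}\sum_{j\le s}\psi(a_j)$. Under $Q_a$, the sums of the first $s$ coordinates of $X$ and of $X'$ are jointly normal with correlation $m(a)/\{2-m(a)\}$. The normal orthant formula gives
$$
q(a)=\frac12-\frac{(1-2\varepsilon)^2}{\pi}\arcsin\frac{m(a)}{2-m(a)} .
$$
The derivative in $m$ is at most $-c$. Hence (17) implies $m(a^\circ)-m(\hat\lambda)\le CL^{-5/2}$.

Let $\Delta(t)=\psi(\lambda_*)+\psi'(\lambda_*)(t-\lambda_*)-\psi(t)$. The function $\psi$ is convex up to $1/\sqrt6$ and strictly concave afterwards. Also $\Delta(0)=\psi(\lambda_*)\{2\psi(\lambda_*)-1\}>0$. Thus $\Delta\ge0$ on $[0,\infty)$, it vanishes only at $\lambda_*$, and it tends to infinity. The budget constraint gives
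$$
\sum_{j\le s}\Delta(\hat\lambda_j)+\psi'(\lambda_*)\sum_{j>s}\hat\lambda_j=s\{m(a^\circ)-m(\hat\lambda)\}\le CL^{-3/2}.
$$
So the relevant coordinates converge uniformly to $\lambda_*$. Each irrelevant coordinate is $O(L^{-3/2})$, and is therefore zero by the first bound in (15). ∎

### A-5.6 Proof of Theorem 3

Suppose a set $J$ of predictors contains $k<s$ relevant ones. Then $\Pr(Y=1\mid X_J)-\frac12$ has the law of
$$
(1-2\varepsilon)\Big\{\Phi\Big(Z\sqrt{k/(s-k)}\Big)-\tfrac12\Big\},\qquad Z\sim N(0,1).
$$
Consequently, uniformly over sets with $|J|\le s/2$,
$$
E\big|\Pr(Y=1\mid X_J)-\tfrac12\big|\le C\sqrt{|J|/s}.\tag{18}
$$
For $\tau\ge4L$, Theorem 1 gives $|\hat S|\le6L$. This proves (ii), and proves (i) and (iii) for these budgets. Now let $\tau\le4L$.

**Part (i).** Let $J=\{j:\hat\lambda_j>4/L\}$, so that $|J|\le L^2$. Let $\tilde P(x)=\sum_i\pi_i(x_J)Y_i$ be $\hat P$ evaluated after setting the coordinates of $x$ outside $J$ to zero. Here the $\pi_i$ are normalized kernel weights.

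The weights of $\hat P(x)$ are proportional to $\pi_ie^{\xi_i}$, where $\xi_i=\sum_{j\notin J}\hat\lambda_j^2x_jX_{ij}$. Therefore
$$
|\tilde P-\hat P|=\Big|\sum_i\pi_i(1-e^{\xi_i})(Y_i-\hat P)\Big|\le\sum_i\pi_i|e^{\xi_i}-1|.
$$
Given the training data, $\xi_i$ is a centered normal function of the new observation and is independent of its coordinates in $J$. Its variance is at most $(4/L)^3\tau R=O(1/L)$. Hence $E|\tilde P-\hat P|\to0$ uniformly in $\tau$.

By (18), the mean probability that SKDA assigns to the true label is $1/2+o(1)$. Jensen's inequality proves (i).

**Part (iii).** Since $p\ge n^3$, with high probability $|p^{-1}\sum_jd^j_{il}-1|\le1/(4n)$ for all $i\ne l$. In $\langle\cdot\rangle_i^+$, observation $i$ has weight at least $1/n$, and $d^j_{ii}=0$. Averaging (7) over $j$ gives
$$
-\frac1p\sum_jf_j\ge b\Big\{1-\frac1{4n}-\Big(1+\frac1{4n}\Big)\Big(1-\frac1n\Big)\Big\}\ge\frac b{2n}.
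$$
Choose $j_0$ with $-f_{j_0}\ge b/(2n)$.

Suppose $|\hat S|\ge3$, and let $y=\hat\lambda_k$ be the second smallest nonzero coordinate other than $j_0$. Then $y\le\tau/(|\hat S|-2)$. By (9), $-f_k=\nu/(2y)\le8R^2by^2$. We claim that
$$
y^2\ge\frac1{80nR^2}.\tag{19}
$$
This is clear if $y^2R>1/8$. If $\hat\lambda_{j_0}>y$, stationarity gives $-f_k\ge-f_{j_0}\ge b/(2n)$, and (19) follows.

In the remaining case, transfer all of coordinate $k$ to $j_0$. This lowers $\theta_k$ by $y^2$ and raises $\theta_{j_0}$ by between $y^2$ and $3y^2$. Along the segment in $\theta$, each $z_i$ changes by at most $4y^2R\le1/2$, so $b$ at most doubles. Optimality, Taylor's theorem and (7) give
$$
0\le8R^2by^4-\frac{by^2}{2n}+32R^2by^4,
$$
which is (19).

Hence $|\hat S|\le2+9\tau R\sqrt n\le C\sqrt n\,L^2=o(s)$. Equation (18) completes the proof. ∎

## References

Biroli G, Mézard M. Kernel density estimators in large dimensions. arXiv:2408.05807; 2024.

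Chen X, Xu F, Ye Y. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM Journal on Scientific Computing*. 2010; 32:2832–2852.

Comminges L, Dalalyan AS. Tight conditions for consistency of variable selection in the context of high dimensionality. *The Annals of Statistics*. 2012; 40:2667–2696.

Conn D, Li G. An oracle property of the Nadaraya–Watson kernel estimator for high dimensional nonparametric regression. arXiv:1711.09200; 2017.

Derrida B. Random-energy model: an exactly solvable model of disordered systems. *Physical Review B*. 1981; 24:2613–2626.

Fan J, Fan Y. High dimensional classification using features annealed independence rules. *The Annals of Statistics*. 2008; 36:2605–2637.

Hall P, Li Q, Racine JS. Nonparametric estimation of regression functions in the presence of irrelevant regressors. *The Review of Economics and Statistics*. 2007; 89:784–789.

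Hoeffding W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*. 1963; 58:13–30.

Laurent B, Massart P. Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics*. 2000; 28:1302–1338.

Liu K, Ruan F. A self-penalizing objective function for scalable interaction detection. arXiv:2011.12215; 2020.

McDiarmid C. On the method of bounded differences. In: *Surveys in Combinatorics*. Cambridge University Press; 1989. p. 148–188.

Pisier G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5. École Polytechnique; 1981.

Stefanski LA, Wu Y, White K. Variable selection in nonparametric classification via measurement error model selection likelihoods. *Journal of the American Statistical Association*. 2014; 109:574–589.

White KR, Stefanski LA, Wu Y. Variable selection in kernel regression using measurement error selection likelihoods. *Journal of the American Statistical Association*. 2017; 112:1587–1597.

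Zou H, Hastie T. Regularization and variable selection via the elastic net. *Journal of the Royal Statistical Society, Series B*. 2005; 67:301–320.
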